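# Minimax Sensitivity to Basis Mismatch for Sums of Complex Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chi, Scharf, Pezeshki, and Calderbank bounded the best $k$-term approximation error under basis mismatch by a quantity that grows linearly with the image dimension $N$. Their bound is attained by some perturbations. In this paper, we consider the mismatch that motivated it, in which a one-dimensional image is a sum of $k$ complex exponentials with unknown frequencies and dampings, and we optimize over the assumed basis. We construct an orthonormal basis, depending only on $N$ and an accuracy parameter $L$, in which $O(kL^2)$ coefficients represent every such image to relative error $e^{-L}$. No separation between the modes is required. We then show that this construction is optimal up to constants in the exponent. When $K/k$ and $N/K$ exceed an absolute constant, the smallest worst-case relative $K$-term error of any orthonormal basis is
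$$\exp\Big(-\Theta\Big(\max\Big\{\sqrt{K/k},\ \frac{K}{k\log(N/K)}\Big\}\Big)\Big).$$
With $M$ complex Gaussian measurements, the same law governs the worst-case error of basis pursuit in the best orthonormal basis, with $K=M/\log(eN/M)$. The upper bound for basis pursuit needs only a restricted isometry condition.

**Index Terms**—Basis mismatch, best $K$-term approximation, compressed sensing, local cosine bases, modal analysis, uncertainty principles.

## I. INTRODUCTION

### A. Motivation

Many images in spectrum analysis, array processing, and radar are superpositions of a few complex exponentials. Compressed sensing in its basic form expands such an image in a basis that is fixed in advance, usually the DFT basis, and looks for a sparse coefficient vector. The frequencies and dampings vary continuously, so the image is almost never sparse in that basis. Chi, Scharf, Pezeshki, and Calderbank [1] quantified the resulting loss, and argued that a physical field cannot be sparse in a basis chosen beforehand.

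The designer is nevertheless free to choose the basis. This raises two questions. How small can a good choice make the effect of mismatch? And how much of the effect remains for every choice? We answer both for orthonormal bases and one-dimensional images, up to absolute constants in the exponent.

### B. Basis Mismatch

Let the image be $\mathbf s=\Psi_1\boldsymbol\theta\in\mathbb C^N$, and let $\mathbf x=\Psi_0^{-1}\mathbf s$ be its coefficient vector in the assumed basis $\Psi_0$. Write $\mathbf x_k$ for the best $k$-term approximation of $\mathbf x$. The main theorem of [1] says that if the rows of $\mathbf E=\Psi_0^{-1}\Psi_1-\mathbf I$ have $\ell_p$ norm at most $\beta$, and $1/p+1/q=1$, then
$$\|\mathbf x-\mathbf x_k\|_1\le\|\boldsymbol\theta-\boldsymbol\theta_k\|_1+(N-k)\beta\|\boldsymbol\theta\|_q. \tag{1}$$
Equality holds for a suitable $\mathbf E$, so an improvement has to use more information about $\Psi_1$. We assume that its columns are normalized complex exponentials. This covers the frequency and damping mismatch of [1, Sec. IV], with no restriction on the size of either.

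Our first result replaces the mismatch term in (1) by $e^{-L}\|\boldsymbol\theta\|_1$, for any prescribed $L$. For this we use a specially constructed $\Psi_0$, keep $O(kL^2)$ terms in place of $k$, and allow a factor $O(\sqrt L)$ on $\|\boldsymbol\theta-\boldsymbol\theta_k\|_1$. Neither $N$ nor $\beta$ appears in the bound. For a $k$-sparse $\boldsymbol\theta$ the error is also small relative to $\|\mathbf s\|_2$, even when nearly coincident modes cancel.

Our second result is a converse. Theorem 2 of [1] exhibits an unfavorable abstract perturbation. We show that every well-conditioned basis has an unfavorable image made of separated, undamped tones, and the two bounds match. Finally, we transfer both bounds to basis pursuit. For Gaussian measurements this turns the warning in [1] about possible large errors into a proved lower bound.

### C. Related Work

General perturbations of the measurement matrix are analyzed in [2]. Off-grid frequencies have been treated by refined grids with a separation constraint [3], [4], and by adjusting the grid to the data [5]. Other methods dispense with a basis and minimize an atomic norm [6] or exploit the low rank of a Hankel matrix [7]–[9]. In particular, [8] obtains exact noiseless recovery without separation from $O(k\log^2N)$ scaled Gaussian measurements. Our subject is the approximation error in a fixed basis, and we do not improve those guarantees. Our converse shows that basis pursuit cannot reproduce their exactness by a change of orthonormal basis.

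For a *single* tone, upper bounds like ours are implicit in earlier work. Wavelets with $O(L)$ vanishing moments compress the Cauchy kernel to $O(L)$ entries per scale [10]. Israel [11] used the local cosine basis of Coifman and Meyer [12] on a partition that is refined toward the ends of the window, as we do. His estimates imply that $O_\eta(L^{2+\eta})$ coefficients suffice for an undamped tone in continuous time, for every $\eta>0$. Adding such bounds over the modes controls the error by $\|\boldsymbol\theta\|_1$, which may be arbitrarily larger than $\|\mathbf s\|_2$. Slepian sequences give comparable logarithmic counts for a known band [13], and a redundant dictionary for unknown bands [14].

The closest separation-free results are the inequalities for rational functions due to Pekarskii [15], Peller [16], and Semmes [17]. For decaying modes on an infinite window, they yield relative errors $C_\alpha(k/K)^\alpha$ in a smooth wavelet basis, for each fixed $\alpha$. We obtain the optimal rate, on a finite window and for arbitrary modes. We know of no earlier lower bound of the type in Theorem 2.

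Several ideas in the proofs are borrowed. The passage from Hankel to circulant matrices, and the use of decay between scales, come from the proofs of the Peller–Semmes theorem [16], [17]. Our window combines Daubechies' polynomial and its spectral factorization [18] with Wickerhauser's complex folding operators [19]. The converse rests on the classical two-constants principle [20]. Its transfer to basis pursuit uses the quotient property of Gaussian matrices [21], [22].

## II. PROBLEM FORMULATION

A *mode* is a unit vector
$$\mathbf a(z)=\frac{[1,z,\dots,z^{N-1}]^T}{\|[1,z,\dots,z^{N-1}]\|_2},\qquad z=e^{\lambda+j\omega},\quad\lambda,\omega\in\mathbb R.$$
It is *undamped* if $\lambda=0$. A matrix $\Psi_1$, with any number of columns, is *modal* if its columns are modes. We call $\mathbf s=\Psi_1\boldsymbol\theta$ a *$k$-mode image* if $\Psi_1$ is modal and $\boldsymbol\theta$ is $k$-sparse. Throughout, $\mathbf x=\Psi_0^{-1}\mathbf s$. Logarithms are natural, and $c,C$ are positive absolute constants whose values may change between occurrences.

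We observe $\mathbf y=\Phi\mathbf s+\mathbf b=\mathbf A\mathbf x+\mathbf b$, where $\mathbf A=\Phi\Psi_0\in\mathbb C^{M\times N}$ and $\|\mathbf b\|_2\le\epsilon$. Basis pursuit returns $\mathbf s^*=\Psi_0\mathbf x^*$, where
$$\mathbf x^*\in\arg\min_{\mathbf z}\|\mathbf z\|_1\quad\text{s.t.}\quad\|\mathbf y-\mathbf A\mathbf z\|_2\le\epsilon. \tag{2}$$
If the restricted isometry constant of $\mathbf A$ satisfies $\delta_{2K}^{\mathbf A}<\sqrt2-1$, then by [22, Thm. 6.12]
$$\|\mathbf x-\mathbf x^*\|_1\le C\|\mathbf x-\mathbf x_K\|_1+C\sqrt K\epsilon,\qquad\|\mathbf x-\mathbf x^*\|_2\le\frac{C}{\sqrt K}\|\mathbf x-\mathbf x_K\|_1+C\epsilon. \tag{3}$$
If $\Phi$ has i.i.d. $\mathcal{CN}(0,1/M)$ entries and $\Psi_0$ is a fixed unitary matrix, then $\mathbf A$ has the same law as $\Phi$. The condition on $\delta^{\mathbf A}_{2K}$ then holds with probability at least $1-2e^{-cM}$ once $M\ge CK\log(eN/K)$, by the standard concentration argument [22, Ch. 9].

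We also use the elementary inequality
$$\|\mathbf x-\mathbf x_{K+K'}\|_2\le\|\mathbf x-\mathbf x_K\|_1/\sqrt{K'}. \tag{4}$$
Our results are stated in terms of
$$K_0(k,L)=kL\min\Big\{L,\ \log\Big(2+\frac N{kL}\Big)\Big\},\qquad\Lambda(K)=\max\Big\{\sqrt{\frac Kk},\ \frac{K}{k\log(N/K)}\Big\}.$$
Up to constants, $L\mapsto K_0(k,L)$ and $K\mapsto\Lambda(K)$ are inverse functions in the range we consider.

## III. MAIN RESULTS

### A. The Best $K$-Term Approximation in the Best Basis

***Theorem 1 (Best $K$-Term Approximation Error):*** For all positive integers $N$ and $L$ there is a unitary $\Psi_0$, depending only on $N$ and $L$, with the following property. For every modal $\Psi_1$, every $\boldsymbol\theta$, every $k\ge1$, and every $K\ge CK_0(k,L)$,
$$\|\mathbf x-\mathbf x_K\|_1\le C\sqrt L\,\|\boldsymbol\theta-\boldsymbol\theta_k\|_1+e^{-L}\min\big\{\|\boldsymbol\theta_k\|_1,\ \sqrt k\,\|\Psi_1\boldsymbol\theta_k\|_2\big\}. \tag{5}$$

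*Proof:* The basis is constructed in Section IV. See Appendix B for the estimate.

For a $k$-mode image, (4) and (5) give $\|\mathbf x-\mathbf x_{2K}\|_2\le e^{-L}\|\mathbf s\|_2$.

*Remark 1:* Suppose the actual basis is only close to a modal one, say $\Psi_1+\Psi_0\mathbf E$, where the rows of $\mathbf E$ have $\ell_p$ norm at most $\beta$. For $K\le N$, Hölder's inequality adds $(N-K)\beta\|\boldsymbol\theta\|_q$ to (5). The term in (1) is then charged only for the distance to a modal matrix of our choice, and not for the distance to $\Psi_0$.

The next theorem shows that the number of terms in Theorem 1 has the right order. It also allows nonorthogonal bases of bounded condition number.

***Theorem 2 (Worst-Case Error in Every Basis):*** For each $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $\Psi_0$ be invertible, with spectral norms $\|\Psi_0^{-1}\|\le1$ and $\|\Psi_0\|\le\kappa$. Suppose that
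$$L\ge C_\kappa,\qquad kL\le N/C_\kappa,\qquad K\le K_0(k,L)/C_\kappa.$$
Then some combination $\mathbf s=\Psi_1\boldsymbol\theta$ of $k$ undamped modes, with frequencies at least $\pi/k$ apart, satisfies
$$\|\mathbf x-\mathbf x_K\|_2>e^{-L}\max\{\|\mathbf s\|_2,\|\boldsymbol\theta\|_2\}. \tag{6}$$

*Proof:* See Appendix C.

To combine the two theorems, define
$$\mathcal E_1=\inf_{\Psi_0}\sup\frac{\|\mathbf x-\mathbf x_K\|_1}{\|\boldsymbol\theta\|_1},\qquad\mathcal E_2=\inf_{\Psi_0}\sup\frac{\|\mathbf x-\mathbf x_K\|_2}{\|\mathbf s\|_2}.$$
The infima are over unitary matrices, and the suprema are over nonzero $k$-mode images $\mathbf s=\Psi_1\boldsymbol\theta$.

***Corollary 1 (Minimax Error):*** If $Ck\le K\le N/C$, then
$$e^{-C\Lambda(K)}\le\mathcal E_p\le e^{-c\Lambda(K)},\qquad p=1,2. \tag{7}$$

*Proof:* Put $g=\log(N/K)\ge1$ and $\Lambda=\Lambda(K)\ge1$. Then $K=k\Lambda\min\{\Lambda,g\}$, and so $e^g\le N/(k\Lambda)\le e^{2g}$. It follows that
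$$K_0(k,\alpha\Lambda)\le\alpha\big(2+\log(3/\alpha)\big)K\quad(\alpha\le1),\qquad K_0(k,\alpha\Lambda)\ge\alpha K/2\quad(1\le\alpha\le e^{g/2}).$$
Since $\Lambda$ is large, the first inequality provides an integer $L\ge c\Lambda$ for which Theorem 1 applies with $\lfloor K/2\rfloor$ terms. This bounds $\mathcal E_1$ from above, and (4) bounds $\mathcal E_2$.

The second inequality provides an $L\le C\Lambda$ for which Theorem 2 applies with $\kappa=1$ and $2K$ terms. This bounds $\mathcal E_2$ from below. By (4), the same image has $\|\mathbf x-\mathbf x_K\|_1\ge\sqrt Ke^{-L}\|\boldsymbol\theta\|_2\ge e^{-L}\|\boldsymbol\theta\|_1$. ∎

*Remark 2:* For $K\le k\log^2(N/K)$ the optimal error is $\exp(-\Theta(\sqrt{K/k}))$, independently of $N$. The upper bound allows damping and clustering, while the lower bound uses neither. These two complications therefore affect only the constant in the exponent.

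### B. Two-Sided Bounds for Image Inversion

***Theorem 3 (Image Inversion Error):*** Let $\Psi_0$ be the basis of Theorem 1, let $K\ge CK_0(k,L)$, and suppose that $\delta_{2K}^{\mathbf A}<\sqrt2-1$. For every modal $\Psi_1$ and every $\boldsymbol\theta$, every solution of (2) satisfies
$$\|\mathbf x-\mathbf x^*\|_1\le C\big(\sqrt L\|\boldsymbol\theta-\boldsymbol\theta_k\|_1+e^{-L}\|\boldsymbol\theta_k\|_1+\sqrt K\epsilon\big),$$
$$\|\mathbf s-\mathbf s^*\|_2=\|\mathbf x-\mathbf x^*\|_2\le C\big(k^{-1/2}\|\boldsymbol\theta-\boldsymbol\theta_k\|_1+e^{-L}\|\Psi_1\boldsymbol\theta_k\|_2+\epsilon\big). \tag{8}$$

*Proof:* Insert (5) in (3), and use $K_0(k,L)\ge kL\log2$. ∎

The bound (8) has the form of [1, Thm. 3], with $(N-k)k^{-1/2}\beta\|\boldsymbol\theta\|_q$ replaced by $e^{-L}\|\Psi_1\boldsymbol\theta_k\|_2$. For fixed $L$ it needs $O(k\log(eN/k))$ Gaussian measurements, the same order as without mismatch.

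An upper bound on the error does not show that basis pursuit ever performs poorly. The next theorem supplies the lower bound.

***Theorem 4 (Minimax Error of Basis Pursuit):*** Let $\Phi$ have i.i.d. $\mathcal{CN}(0,1/M)$ entries, and put $K_*=M/\log(eN/M)$. Suppose that $K_*\ge Ck$ and $M\le N/C$.

(a) There is a unitary $\Psi_0$, depending only on $N,M,k$, such that with probability at least $1-2e^{-cM}$ all $k$-mode images satisfy
$$\|\mathbf s-\mathbf s^*\|_2\le e^{-c\Lambda(K_*)}\|\mathbf s\|_2+C\epsilon.$$

(b) For every fixed unitary $\Psi_0$ there is a nonzero combination $\mathbf s$ of $k$ undamped modes, with frequencies at least $\pi/k$ apart, such that with probability at least $1-2e^{-cM}$
$$\|\mathbf s-\mathbf s^*\|_2\ge e^{-C\Lambda(K_*)}\|\mathbf s\|_2.$$
This holds for every solution of (2), whatever the noise and the value of $\epsilon$.

*Proof:* See Appendix D.

*Remark 3:* Theorem 2 directly bounds the error of any algorithm whose output is $K$-sparse in $\Psi_0$, such as a greedy pursuit, for any measurements.

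## IV. A BASIS FOR OFF-GRID FOURIER IMAGING

The slow decay of the Dirichlet kernel is caused by the two ends of the observation window. We isolate the ends by smooth cutoffs at geometrically decreasing scales. To obtain the sharp rate, the cutoff must preserve orthogonality exactly and must be exponentially close to a sum of $O(L)$ exponentials. A complex-valued cutoff meets both requirements.

***Lemma 1 (Cutoff):*** For each integer $L\ge1$ there are functions $r,\tilde r:\mathbb R\to\mathbb C$, both with Lipschitz constant at most $CL$, such that:

1. $|r(u)|^2+|r(-u)|^2=1$ for all $u$, with $r(u)=0$ for $u\le-1$ and $r(u)=1$ for $u\ge1$;
2. $\tilde r$ is a linear combination of at most $CL$ functions $e^{j\omega u}$, and $|r-\tilde r|\le10e^{-4L}$ on $[-32,32]$.

*Proof:* See Appendix A.

If $N<512$, take $\Psi_0=\mathbf I$, for which Theorem 1 is trivial. Otherwise put $n_i=N2^{-i}$, and let $J$ be the largest index with $n_J\ge128$. Place a *cut* at a half-integer nearest to each of the points $n_i$ ($1\le i\le J$) and $N-n_i$ ($2\le i\le J$), and give it the radius $\eta=n_i/8$. The cuts divide $\{0,\dots,N-1\}$ into $2(J-1)$ interior blocks and two end blocks. Each end block has at most 260 points.

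At a cut $\xi$ of radius $\eta$, and for each half-integer $0<u<\eta$, apply the unitary map
$$\begin{bmatrix}s(\xi+u)\\ s(\xi-u)\end{bmatrix}\longmapsto\begin{bmatrix}r(u/\eta)&r(-u/\eta)\\-\overline{r(-u/\eta)}&\overline{r(u/\eta)}\end{bmatrix}\begin{bmatrix}s(\xi+u)\\ s(\xi-u)\end{bmatrix}.$$
Different cuts act on disjoint sets of samples. Then apply the orthonormal type-IV discrete cosine transform on each block. The composition is unitary, and we call it $\Psi_0^{-1}$.

Consider an interior block with cuts $\xi<\xi'$, radii $\eta,\eta'$, and length $\ell=\xi'-\xi$. Its cosines are even about $\xi$ and odd about $\xi'$. Its coefficients are therefore
$$x_m=\sqrt{\frac2\ell}\sum_tw(t)s(t)\cos\frac{\pi(m+\frac12)(t-\xi)}{\ell},\qquad0\le m<\ell, \tag{9}$$
with the window
$$w(t)=r\Big(\frac{t-\xi}\eta\Big)\,\overline{r\Big(\frac{\xi'-t}{\eta'}\Big)}=r\Big(\frac{t-\xi}\eta\Big)+\overline{r\Big(\frac{\xi'-t}{\eta'}\Big)}-1. \tag{10}$$
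The two expressions agree because, at each $t$, at least one factor equals 1.

## V. EXAMPLES

The following two examples are analytic.

### A. Example 1: One Tone Between Two DFT Frequencies

Let $\mathbf s=\mathbf a(e^{j\pi/N})$. Its DFT coefficients have moduli $1/(N|\sin(\pi(m-\frac12)/N)|)$, so the $i$th largest is at least $2/(\pi i)$. With $q=1$, the bound (1) is of order $N$. For $1\le K\le N/2$ the actual errors satisfy
$$\|\mathbf x-\mathbf x_K\|_1\ge\frac2\pi\log\frac{N+1}{K+1},\qquad\|\mathbf x-\mathbf x_K\|_2\ge\frac1{\pi\sqrt K}.$$
An $\ell_2$ error of $e^{-L}$ thus requires at least $c\min\{e^{2L},N\}$ DFT coefficients. The basis of Theorem 1 requires $O(L^2)$.

### B. Example 2: Unresolved Modes

Let $\mathbf s=\mathbf a(e^{j(\omega+\Delta)})-\mathbf a(e^{j\omega})$. Then $\|\boldsymbol\theta\|_1=2$ and $\|\mathbf s\|_2\le N|\Delta|$. A bound proportional to $\|\boldsymbol\theta\|_1$ gives no control of the relative error as $\Delta\to0$, whereas (5) and (8) are uniform in $\Delta$. By continuity, the bounds in terms of $\|\mathbf s\|_2$ also hold for limits of $k$-mode images, such as $s(t)=t^{k-1}z^t$.

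## VI. CONCLUSIONS

For one-dimensional sums of $k$ complex exponentials, the growth with $N$ in (1) can be removed by the choice of basis. The mismatch itself cannot. In the range of Theorem 2, relative accuracy $e^{-L}$ costs on the order of $kL\min\{L,\log(N/(kL))\}$ coefficients in the best orthonormal basis. Gaussian basis pursuit obeys the corresponding law.

These results concern recovery of the image. Estimating the individual modes from it is a separate step, which is ill conditioned when they cluster. Our basis depends on the target accuracy, and the constants in the proofs are large. Practical constants and multidimensional images are left open.

## APPENDIX

### A. Proof of Lemma 1

Let $d\ge2$ be an integer. With $y=(1+\sin v)/2$, put
$$\phi(v)=\sum_{m=d}^{2d-1}\binom{2d-1}my^m(1-y)^{2d-1-m}.$$
This is a nonnegative trigonometric polynomial of degree less than $2d$, and $\phi(v)+\phi(-v)=1$. If $y\le1/2$, each monomial is at most $y^d(1-y)^{d-1}$. The binomial coefficients sum to $4^{d-1}$, so
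$$\phi(v)\le(4y(1-y))^{d-1}=\cos^{2d-2}v\qquad\text{when }\sin v\le0. \tag{A.1}$$

By the Fejér–Riesz theorem, $\phi=|f|^2$ for some $f(v)=\sum_{m=0}^{2d-1}f_me^{jmv}$. Put $\gamma(v)=f(v)\overline{f(-v)}$ and $q=\operatorname{Re}\gamma+\operatorname{Im}\gamma$. Since $\gamma(-v)=\overline{\gamma(v)}$,
$$q(v)^2+q(-v)^2=2|\gamma(v)|^2=2\phi(v)\phi(-v). \tag{A.2}$$
Define $\tilde r(u)=(\phi+jq)(u/32)$. By (A.2),
$$|\tilde r(u)|^2+|\tilde r(-u)|^2=\big(\phi(u/32)+\phi(-u/32)\big)^2=1.$$
The trigonometric polynomial $\phi+jq$ has degree less than $4d$ and modulus at most 1. By Bernstein's inequality, $\tilde r$ has Lipschitz constant at most $d$.

Choose $d\le CL$ so that $\delta=\cos^{d-1}(1/64)\le e^{-4L}$. For $1/2\le u\le32$, (A.1) and (A.2) give $|\tilde r(u)-1|\le3\delta$ and $|\tilde r(-u)|\le3\delta$.

Set $r=\tilde r$ on $[-1/2,1/2]$. As $u$ runs from $1/2$ to $1$, let $(r(u),r(-u))$ move at constant speed along the shortest arc of the unit sphere of $\mathbb C^2$ from $(\tilde r(1/2),\tilde r(-1/2))$ to $(1,0)$. Keep it at $(1,0)$ for $u\ge1$. The arc has length at most $7\delta$, and all the assertions follow. ∎

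### B. Proof of Theorem 1

Write $\sigma_\rho(\mathbf x)=\|\mathbf x-\mathbf x_\rho\|_1$. Let $\|\cdot\|_*$ denote the nuclear norm, and let $\tau_\rho(\mathbf X)$ be the sum of all but the $\rho$ largest singular values of $\mathbf X$. Then $\tau_\rho(\mathbf X)$ is the minimum of $\|\mathbf X-\mathbf Y\|_*$ over $\operatorname{rank}\mathbf Y\le\rho$. In particular,
$$\tau_{\rho+\rho'}(\mathbf X+\mathbf X')\le\tau_\rho(\mathbf X)+\tau_{\rho'}(\mathbf X').$$

Until the last step, $\mathbf s=\Psi_1\boldsymbol\theta$ is a $k$-mode image, and $\nu=\min\{\|\boldsymbol\theta\|_1,\sqrt k\|\mathbf s\|_2\}$.

*Step 1: The windows.* Consider the interior block of the left half with index $i$, $1\le i<J$, and put $n=n_i$. Its cuts lie within $3/2$ of $n/2$ and $n$, and their radii are $n/16$ and $n/8$. By Lemma 1 and (10):

- $n/2-3\le\ell\le n$, and $w$ vanishes outside $[3n/8,5n/4]$.
- $|w|\le1$, and $w$ has Lipschitz constant at most $CL/n$.
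- There is a combination $\tilde w$ of at most $R\le CL$ exponentials $e^{j\omega t}$, with Lipschitz constant at most $CL/n$, such that $|w-\tilde w|\le20e^{-4L}$ on $[0,2n]$.

The reflection $t\mapsto N-1-t$ takes modes to unimodular multiples of modes. It takes the windows of the right half to windows with the same three properties. Step 2 bounds the coefficients through the moduli of a DFT, which reflection only permutes. It is therefore enough to treat the left half.

We need a multiplier estimate. Let $f$ satisfy $|f|\le a$ on $[0,2n]$ and have Lipschitz constant at most $\Gamma/n$, where $0<a\le\Gamma$. Extend $f$ evenly with period $4n$. By Parseval's identity, its Fourier coefficients satisfy $\sum|f_m|^2\le a^2$ and $\sum m^2|f_m|^2\le\Gamma^2$. Cauchy–Schwarz with the weights $m^2+\Gamma^2/a^2$ gives $\sum|f_m|\le C\sqrt{a\Gamma}$.

Entrywise multiplication of a matrix by $e^{j\omega(u+v)}$ preserves its rank and its nuclear norm. Hence, for every matrix $\mathbf Y$ whose row and column indices satisfy $u+v\in[0,2n]$,
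$$\big\|[f(u+v)]\circ\mathbf Y\big\|_*\le C\sqrt{a\Gamma}\,\|\mathbf Y\|_*, \tag{B.1}$$
where $\circ$ is the entrywise product.

*Step 2: From coefficients to singular values.* Put $h=\lfloor n_i/16\rfloor$, and define the integer intervals
$$T_i=[3n_i/8,\,5n_i/4]\cap\mathbb Z,\qquad U_i=\{h,\dots,2h-1\},\qquad V_i=T_i-U_i.$$
Then $U_i\subset[n_i/32,n_i/8]$ and $V_i\subset[n_i/4,5n_i/4]$. Let $g=ws$, and set
$$\mathbf H=[s(u+v)]_{u\in U_i,v\in V_i},\qquad\mathbf G=[g(u+v)]_{u\in U_i,v\in V_i}.$$

Let $Q=4\ell$, so that $Q\ge|V_i|$, and let $\hat{\mathbf g}$ be the unnormalized $Q$-point DFT of the $Q$-periodization $g^{\rm per}$ of $g$. By (9), each $x_m$ is $(2\ell)^{-1/2}$ times a sum of two entries of $\hat{\mathbf g}$ with unimodular weights. These are the entries at the frequencies $\pm2\pi(2m+1)/Q$, and different $m$ use different entries. The coefficient vector $\mathbf x^{(i)}$ of the block therefore satisfies
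$$\sigma_\rho(\mathbf x^{(i)})\le(2\ell)^{-1/2}\sigma_\rho(\hat{\mathbf g}).$$

The moduli of the entries of $\hat{\mathbf g}$ are the singular values of $[g^{\rm per}(u+v)]_{u,v\in\mathbb Z_Q}$, which is a circulant matrix with permuted rows. Any $h$ consecutive rows of this matrix equal $\mathbf G$, padded with zero columns, up to a permutation of the columns. Since $Q/h\le128$, the rows split into at most 128 groups of at most $h$ consecutive rows. Thus
$$\sigma_{128\rho}(\mathbf x^{(i)})\le Cn_i^{-1/2}\tau_\rho(\mathbf G). \tag{B.2}$$

Let $\mathbf H_\rho$ be the rank-$\rho$ truncated singular value decomposition of $\mathbf H$. Identifying a function $f$ with the matrix $[f(u+v)]$, we have
$$\mathbf G=\tilde w\circ\mathbf H_\rho+(w-\tilde w)\circ\mathbf H_\rho+w\circ(\mathbf H-\mathbf H_\rho).$$
The first term has rank at most $R\rho$. Apply (B.1) to the other two, and put $\mathbf X_{ii}=n_i^{-1/2}\mathbf H$. Together with (B.2), this gives, for every $\rho\ge0$,
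$$\sigma_{128R\rho}(\mathbf x^{(i)})\le C\sqrt L\,\big(\tau_\rho(\mathbf X_{ii})+e^{-2L}\|\mathbf X_{ii}\|_*\big). \tag{B.3}$$

*Step 3: Sharing the rank among the scales.* Form the block matrix $\mathbf X$, and two rescaled versions $\mathbf X^\pm$, with blocks
$$\mathbf X_{il}=(n_in_l)^{-1/4}[s(u+v)]_{u\in U_i,v\in V_l},\qquad\mathbf X^\pm_{il}=2^{\pm(i-l)/8}\mathbf X_{il},\qquad1\le i,l<J.$$
With $n=\max\{n_i,n_l\}$, the sums $u+v$ lie in $[n/32,11n/8]\subset[0,N-1]$, so the blocks are well defined. For a single mode, each of the three matrices has rank at most one. For $\mathbf s$, each has rank at most $k$.

Let $e_i$ be the sum of $|s(t)|^2$ over the samples with $n_i/32\le t\le2n_i$. Then $\sum_ie_i\le7\|\mathbf s\|_2^2$. Each sample occurs at most $2\min\{n_i,n_l\}$ times in $\mathbf X_{il}$, so
$$\|\mathbf X_{il}\|_F^2\le2\cdot2^{-|i-l|/2}e_{\min\{i,l\}}.$$
Summing gives $\|\mathbf X^\pm\|_F\le C\|\mathbf s\|_2$. The rank bound now yields $\|\mathbf X^\pm\|_*\le C\sqrt k\|\mathbf s\|_2$. Applying this to each mode separately yields $\|\mathbf X^\pm\|_*\le C\|\boldsymbol\theta\|_1$. Hence $\|\mathbf X^\pm\|_*\le C\nu$.

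Let $\mathbf X^{(d)}$ keep only the blocks of $\mathbf X$ with $i-l=d$. Multiplying block $(i,l)$ by $e^{j(i-l-d)\varphi}$ preserves the nuclear norm, and averaging over $\varphi$ extracts the $d$th block diagonal. This extraction therefore does not increase the nuclear norm. Applying it to $\mathbf X^+$ for $d\ge0$ and to $\mathbf X^-$ for $d<0$ gives
$$\|\mathbf X^{(d)}\|_*\le C2^{-|d|/8}\nu. \tag{B.4}$$
In particular, $\sum_i\|\mathbf X_{ii}\|_*\le C\nu$.

Take $P=24L$. Up to permutations, $\sum_{d\in P\mathbb Z}\mathbf X^{(d)}$ is a direct sum of at most $P$ submatrices of $\mathbf X$, one for each residue class of $i$ modulo $P$. Its rank is at most $kP$. By (B.4), it differs from $\mathbf X^{(0)}$ by at most $C2^{-3L}\nu\le Ce^{-2L}\nu$ in nuclear norm.

The singular values of $\mathbf X^{(0)}$ are those of the blocks $\mathbf X_{ii}$ taken together. Consequently there are integers $\rho_i\ge0$ with
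$$\sum_i\rho_i\le24kL,\qquad\sum_i\tau_{\rho_i}(\mathbf X_{ii})\le Ce^{-2L}\nu. \tag{B.5}$$

*Step 4: Counting.* Keep all coefficients of the two end blocks. For the interior blocks of each half, there are two options.

The first is to use (B.3) with the $\rho_i$ of (B.5). This keeps at most $CkL^2$ coefficients.

The second is to keep every block with $n_i\le kL$ entirely, which costs at most $2kL$ coefficients. On the remaining blocks, use (B.3) with $\rho=k$, noting that $\tau_k(\mathbf X_{ii})=0$. There are at most $\log_2(2+N/(kL))$ such blocks, so this option keeps at most $CkL\log(2+N/(kL))$ coefficients.

With either option the discarded coefficients have $\ell_1$ norm at most $C\sqrt Le^{-2L}\nu$. Thus
$$\sigma_K(\mathbf x)\le C\sqrt Le^{-2L}\nu\qquad\text{for }K\ge CK_0(k,L). \tag{B.6}$$
Taking $k=1$ and $\rho=0$ in (B.3), and using Cauchy–Schwarz on the end blocks, we also obtain
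$$\|\Psi_0^{-1}\mathbf a(z)\|_1\le C\sqrt L\qquad\text{for every mode }\mathbf a(z). \tag{B.7}$$

For general $\boldsymbol\theta$, apply (B.6) to $\Psi_1\boldsymbol\theta_k$ and (B.7) to each remaining mode. Finally, carry out the construction with $L_0L$ in place of $L$, where $L_0$ is a large absolute integer. The factor in (B.6) becomes at most $e^{-L}$, while $K_0(k,L_0L)\le L_0^2K_0(k,L)$. This proves (5). ∎

### C. Proof of Theorem 2

The idea is that a basis vector with a very concentrated spectrum has little energy near the start of the window. A basis must cover the start of the window at every scale, so it must contain many vectors with wide spectra.

Let $m$ denote normalized Lebesgue measure on the unit circle.

***Lemma 2 (Energy Near the Boundary):*** Let $F(\zeta)=\sum_{t\ge0}f(t)\zeta^t$ be a polynomial. Let $E$ be a subset of the circle with $m(E)\le1/2$, let $L>0$, and let $T\ge1$ be an integer. Then
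$$\sum_{t<T}|f(t)|^2\le4\exp\Big(-\frac{L}{81\max\{1,Tm(E)\}}\Big)\Big(\int_E|F|^2dm+e^L\int_{E^c}|F|^2dm\Big).$$

*Proof:* Put $\rho=1-1/(2T)$ and $a=\max\{m(E),1/(2T)\}\le1/2$. Let $\mathcal P$ denote the Poisson integral at a point $z$ with $|z|=\rho$. On the arc of measure $2a$ centered at $z/|z|$, the Poisson kernel is at least
$$\frac{1-\rho}{(1-\rho)^2+4\pi^2a^2}\ge\frac1{81Ta^2}.$$
The set $E^c$ occupies measure at least $a$ of this arc. Hence
$$\mathcal P[1_{E^c}]\ge\frac1{81Ta}\ge\omega_0,\qquad\omega_0:=\frac1{81\max\{1,Tm(E)\}}.$$
Let $W=1_E+e^L1_{E^c}$. Subharmonicity of $\log|F|$ and Jensen's inequality give
$$\log|F(z)|^2\le\mathcal P[\log(W|F|^2)]-L\,\mathcal P[1_{E^c}]\le\log\mathcal P[W|F|^2]-L\omega_0.$$
Exponentiate and average over $|z|=\rho$, to obtain $\sum_t|f(t)|^2\rho^{2t}\le e^{-L\omega_0}\int W|F|^2dm$. Finally, $\rho^{2t}\ge1/4$ for $t<T$. ∎

Suppose now that (6) fails for all the images allowed in the theorem. Let $f_n$ be the $n$th row of $\Psi_0^{-1}$, so that $\|f_n\|_2\le1$. Put $F_n(\zeta)=\sum_tf_n(t)\zeta^t$ and
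$$Y_n(\zeta)=\min\Big\{1,\frac{|F_n(\zeta)|^2}{Ne^{-2L}}\Big\},\qquad\mu_n=\int Y_n\,dm.$$

*Step 1: Sparsity bounds the total spectral width.* Divide the circle into $2k$ equal arcs, and select either the even or the odd ones. Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly, one from each selected arc. Their frequencies are at least $\pi/k$ apart. Let $\mathbf s=\sum_i\theta_i\mathbf a(\zeta_i)$, with independent $\mathcal{CN}(0,1)$ amplitudes.

We have $\mathbb E\|\mathbf s\|_2^2=\mathbb E\|\boldsymbol\theta\|_2^2=k$. The failure of (6) therefore gives
$$\sum_n\mathbb E\min\{1,e^{2L}|x_n|^2\}\le K+e^{2L}\,\mathbb E\|\mathbf x-\mathbf x_K\|_2^2\le K+2k.$$

Given the $\zeta_i$, the variable $e^{2L}|x_n|^2$ is exponential, with mean $\sum_i|F_n(\zeta_i)|^2/(Ne^{-2L})\ge\sum_iY_n(\zeta_i)$. An exponential variable $Z$ satisfies $\mathbb E\min\{1,Z\}\ge(1-e^{-1})\min\{1,\mathbb EZ\}$.

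Let $\mu_n'$ be the average of $Y_n$ over the selected arcs. By independence,
$$\mathbb E\min\Big\{1,\sum_iY_n(\zeta_i)\Big\}\ge1-\prod_i\big(1-\mathbb EY_n(\zeta_i)\big)\ge1-e^{-k\mu_n'}\ge(1-e^{-1})\min\{1,k\mu'_n\}.$$
Since $(1-e^{-1})^2>1/3$, we get $\sum_n\min\{1,k\mu_n'\}\le3(K+2k)$. The number $\mu_n$ is the mean of the two possible values of $\mu_n'$. Adding the bounds for the two selections gives
$$\sum_n\min\{1,k\mu_n\}\le6(K+2k). \tag{C.1}$$

*Step 2: Each scale requires wide spectra.* Put $T_0=\max\{2kL,Ne^{-L/200}\}$, and let $T\in[T_0,N]$ be an integer. The set $E_n=\{|F_n|^2>Ne^{-2L}\}$ satisfies
$$m(E_n)\le\mu_n,\qquad\int_{E_n^c}|F_n|^2dm\le Ne^{-2L}\mu_n.$$
Suppose that $\mu_n\le L/T$. Then $m(E_n)\le1/2$, and $e^L\int_{E_n^c}|F_n|^2dm\le Le^{-199L/200}\le1$. Lemma 2 gives
$$\sum_{t<T}|f_n(t)|^2\le8\exp\Big(-\frac L{81\max\{1,T\mu_n\}}\Big)\le8e^{-L/81}+C\Big(\frac{T\mu_n}L\Big)^2,$$
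where we used $e^{-y}\le2/y^2$. If $\mu_n>L/T$, the left side is at most 1.

Every column of $\Psi_0^{-1}$ has norm at least $1/\kappa$. Summing over $n$ therefore yields
$$\frac T{\kappa^2}\le8Ne^{-L/81}+C\sum_n\min\Big\{1,\Big(\frac{T\mu_n}L\Big)^2\Big\}.$$
Since $N\le Te^{L/200}$, the first term on the right is at most $T/(2\kappa^2)$ when $C_\kappa$ is large. Hence
$$\frac c{\kappa^2}\le\sum_n\frac1T\min\Big\{1,\Big(\frac{T\mu_n}L\Big)^2\Big\}. \tag{C.2}$$

*Step 3: Summing over the scales.* Let $T$ run over the powers of two in $[T_0,N]$. Because $L$ and $N/(kL)$ are large, there are at least $c\min\{L,\log(2+N/(kL))\}$ of them. For any $\mu>0$, splitting the sum at $T=L/\mu$ gives
$$\sum_T\frac1T\min\Big\{1,\Big(\frac{T\mu}L\Big)^2\Big\}\le\min\Big\{\frac{4\mu}L,\frac2{T_0}\Big\}\le\frac4{kL}\min\{1,k\mu\}.$$
Summing (C.2) over $T$ and using (C.1), we obtain $c\kappa^{-2}K_0(k,L)\le K+2k$. The hypotheses give $K+2k\le4K_0(k,L)/C_\kappa$. This is a contradiction when $C_\kappa$ is large enough. ∎

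### D. Proof of Theorem 4

In the stated range, multiplying $K_*$ by a fixed constant changes $\Lambda(K_*)$ by at most a constant factor.

For (a), take $K=\lfloor cK_*\rfloor$, with $c$ small enough that $\delta^{\mathbf A}_{2K}<\sqrt2-1$ holds with the stated probability. As in the proof of Corollary 1, choose an integer $L\ge c\Lambda(K_*)$ with $CK_0(k,L)\le K$, and apply (8). The constant in front of $e^{-L}$ is absorbed because $\Lambda(K_*)$ is large.

For (b), take $K=\lceil CK_*\rceil$. As in the same proof, Theorem 2 provides an image of the required form with $\|\mathbf x-\mathbf x_K\|_2\ge e^{-C\Lambda(K_*)}\|\mathbf s\|_2$. The following lemma completes the argument.

***Lemma 3 (Basis Pursuit and the $K$-Term Error):*** Let $\mathbf A$ have i.i.d. $\mathcal{CN}(0,1/M)$ entries, with $N\ge4M$. Fix $\mathbf x\in\mathbb C^N$ and $CK_*\le K\le N$. With probability at least $1-2e^{-cM}$, every solution of (2), for any $\mathbf y$ and $\epsilon$, satisfies
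$$\|\mathbf x-\mathbf x^*\|_2\ge\tfrac14\|\mathbf x-\mathbf x_K\|_2.$$

*Proof:* We use the quotient property in its dual form [21], [22, Ch. 11]. If $\mathbf G$ is a real standard Gaussian $M'\times N$ matrix with $N\ge2M'$, then with probability at least $1-e^{-cM'}$,
$$\|\mathbf G^T\mathbf v\|_\infty\ge c\sqrt{\log(eN/M')}\,\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in\mathbb R^{M'}.$$
Apply this with $M'=2M$ to the stacked real and imaginary parts of $\sqrt{2M}\mathbf A$. On that event,
$$\|\mathbf v\|_2\le C\sqrt{K_*}\,\|\mathbf A^H\mathbf v\|_\infty\qquad\text{for all }\mathbf v\in\mathbb C^M. \tag{D.1}$$

Let $a$ be the $K$th largest of the $|x_n|$. We may assume $a>0$. Put $w_n=\min\{|x_n|,a\}$ and $S=\|\mathbf w\|_2$, so that $S^2=Ka^2+\|\mathbf x-\mathbf x_K\|_2^2$. Define $u_n=w_n^2x_n/|x_n|$, with $u_n=0$ when $x_n=0$. Then
$$\|\mathbf u\|_2\le aS\le S^2/\sqrt K.$$
The vector $\mathbf u$ is deterministic, so $\|\mathbf A\mathbf u\|_2\le2\|\mathbf u\|_2$ with probability at least $1-e^{-M}$.

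Any solution $\mathbf x^*$ of (2) minimizes the $\ell_1$ norm on $\{\mathbf z:\mathbf A\mathbf z=\mathbf A\mathbf x^*\}$. Hence there is a subgradient $\mathbf g=\mathbf A^H\mathbf v$ with $|g_n|\le1$ and $\operatorname{Re}(\bar g_nx_n^*)=|x_n^*|$ for all $n$. It follows that
$$\operatorname{Re}(\bar g_nx_n)\ge|x_n|-2|x_n-x_n^*|.$$
For $x_n\ne0$, multiply by $w_n^2/|x_n|$, which is at most $w_n$, and sum over $n$. Using Cauchy–Schwarz and (D.1),
$$S^2-2S\|\mathbf x-\mathbf x^*\|_2\le\operatorname{Re}(\mathbf v^H\mathbf A\mathbf u)\le C\sqrt{K_*/K}\,S^2\le S^2/2,$$
provided $K/K_*$ exceeds a large enough constant. Thus $\|\mathbf x-\mathbf x^*\|_2\ge S/4\ge\|\mathbf x-\mathbf x_K\|_2/4$. ∎
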